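\documentclass[11pt, a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bool}{\{0,1\}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator*{\bE}{\mathbb E}

\title{Quantum Example Complexity of Distribution-Free Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belovs showed that distribution-free testing of $k$-juntas takes $2^{\Omega(k)}$ calls to quantum example oracles, even given one oracle for the unknown distribution $\cD$ and another for the uniform distribution. We ask whether either oracle is any better than classical examples. For constant distance, we find that only the uniform one is.

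The oracle for $\cD$ gives no speed-up, even together with its inverse. On $n\ge 2^{Ck}$ variables, the complexity equals the classical one up to a constant factor, and $2^{(1/2-o(1))k}$ calls are needed as soon as $n/k\to\infty$. With the uniform oracle, the complexity becomes $2^{k/3}+\min\{\log n,2^{k/2}\}$, up to a factor of $O(k)$.
\end{abstract}

\section{Introduction}
An algorithm that analyses data often has no say in which data it gets. It sees examples $(x,f(x))$, where $x$ comes from an unknown distribution $\cD$. In the quantum version of this model~\cite{bj}, the examples arrive in superposition. If the algorithm can also run the circuit that prepares the superposition, forwards and backwards, we say that it has an \emph{example oracle}. Such an oracle supports amplitude amplification and collision finding, and so it usually brings a polynomial speed-up in testing problems.

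\paragraph{Junta Testing from Examples.}
A function $f\colon\cube\to\bool$ is a \emph{$k$-junta} if some $k$ of its variables determine its value. It is \emph{$\eps$-far} if $\Pr_{x\sim\cD}[f(x)\ne h(x)]\ge\eps$ for every $k$-junta $h$. A \emph{distribution-free tester} accepts $k$-juntas and rejects $\eps$-far functions, with probability at least $2/3$, whatever $\cD$ is.

With membership queries, this problem is easy. Liu et al.~\cite{liu} solved it with $\widetilde O(k^2)/\eps$ queries, Bshouty~\cite{bshouty} with $\widetilde O(k/\eps)$, and Belovs~\cite{belovs} with $O(k/\eps)$ quantum queries. With classical examples alone, it is exponentially harder. Improving on~\cite{bfh}, Beretta, Harms and Koch~\cite{bhk} showed that, for small constant $\eps$, the optimal number of examples is
\begin{equation}
\label{eqn:classical}
\Theta\left(\sqrt{2^k\log\binom nk}+\log\binom nk\right).
\end{equation}
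Their upper bound holds for every constant $\eps$. It rules out each set of $k$ variables by finding two examples that agree on the set and have different labels. Their lower bound holds already for uniform $\cD$, so additional uniform classical examples do not help.

\paragraph{Two Example Oracles.}
When $\cD$ is uniform, At{\i}c{\i} and Servedio~\cite{as} test juntas with $O(k/\eps)$ quantum examples. Belovs~\cite[Section 4]{belovs} showed that this does not extend to general $\cD$. He gave the tester two example oracles, one for $\cD$ and one for the uniform distribution, and showed that $2^{\Omega(k)}$ calls are still necessary. Tracking the constants in his argument gives $\Omega(2^{k/12})$.

This leaves a lot of room below~\eqref{eqn:classical}. Does either of the two oracles actually improve on classical examples, and if so, which one?

The obvious candidate is the oracle for $\cD$. The classical tester searches for collisions, and a \emph{given} set of $k$ variables can be tested with $O(2^{k/3})$ calls: draw $2^{k/3}$ examples, and use amplitude amplification to find one that contradicts them, as in~\cite{bht,bhh}. The uniform oracle looks less promising, since the support of $\cD$ may have negligible uniform measure.

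\paragraph{Results.}
It turns out to be the other way round. In both theorems below, $C$ is a sufficiently large absolute constant. First, the uniform oracle lowers the exponent from $k/2$ to $k/3$, unless $n$ is doubly exponential in $k$.

\begin{thm}
\label{thm:uniform}
Let $\Lambda=2^{k/3}+\min\{\log n,\,2^{k/2}\}$.
\begin{itemize}
\item[(a)] There is a distribution-free $k$-junta tester that uses $O(k\Lambda/\eps^3)$ classical examples from $\cD$ and calls to the uniform example oracle.
\item[(b)] If $n\ge Ck$ and $\eps\le1/3$, every tester makes $\Omega(\Lambda)$ calls, even if it has both example oracles.
\end{itemize}
\end{thm}

Second, the oracle for $\cD$ on its own is no better than classical examples. This is our main result.

\begin{thm}
\label{thm:main}
Fix $0<\eps\le 1/3$, and consider distribution-free $k$-junta testers that access the input only through the example oracle for $\cD$ and its inverse.
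\begin{itemize}
\item[(a)] If $n\ge 2^{Ck}$, the optimal number of calls is given by the classical expression~\eqref{eqn:classical}.
\item[(b)] If $n\ge Ck$, the number of calls is $\Omega\bigl(2^{k/2-O(k/\log(n/k))}\bigr)$.
\end{itemize}
\end{thm}

Thus, quantum collision finding speeds up the test of any single set of variables, and the whole gain disappears when the set is unknown.

The main tool is Lemma~\ref{lem:lifting}, which is not specific to juntas. It says that if a random function is almost $t$-wise independent outside a rare monotone event, then $t-1$ quantum queries to a table of its examples cannot tell it from a uniformly random function. We apply it to juntas built by hashing, in which some of the variables mask the collisions of the others.

\paragraph{Related Results.}
General transfers of classical lower bounds to quantum oracles lose a polynomial. Belovs used Chailloux's theorem~\cite{chailloux}, which gives the cube root of the classical bound. Sample-to-query lifting~\cite{wz} gives a square root, and the recent quantum moment matching method~\cite{kmss} has a comparable loss. Neither these nor the collision lower bound~\cite{z15} can take the dependence on $k$ beyond $2^{k/3}$.

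For PAC learning, quantum examples save at most a constant factor~\cite{aw}. Example oracles improve the dependence on $\eps$ but not on the VC dimension~\cite{ssg}, and the improvement needs the inverse~\cite{iym}. Lower bounds for learning do not carry over to a tester, which only has to output one bit.

\section{Preliminaries}
Logarithms are binary, and $x_S$ is the restriction of $x$ to $S\subseteq[n]$. We write $1\pm\delta$ for a number in $[1-\delta,1+\delta]$. We count examples and oracle calls, and put no limit on other computation.

An example oracle for $\cD$ is a unitary that maps a fixed initial state to $\sum_x\sqrt{\cD_x}\ket x\ket{f(x)}$. A \emph{call} applies the oracle or its inverse, possibly controlled. A tester must work for every such unitary. The lower bounds hold for the following canonical choice. Let $\bot$ be an additional basis vector, which serves as the initial state. For a unit vector $u$ orthogonal to it,
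\[
F_u=I-(u-\bot)(u-\bot)^*
\]
is the reflection that exchanges $\bot$ and $u$. It satisfies $\|F_u-F_{u'}\|\le 2\sqrt2\,\|u-u'\|$. Hence, if two functions differ on an $\alpha$ fraction of the cube, their canonical uniform oracles are within $4\sqrt\alpha$ of each other. Replacing one by the other in $q$ calls changes the acceptance probability by at most
\begin{equation}
\label{eqn:replace}
8q\sqrt\alpha .
\end{equation}

We use amplitude amplification and estimation~\cite{bhmt} as follows. Suppose that measuring a state prepared by one call gives a marked outcome with probability $p$, and let $a>0$ be given. With $O(\lceil 1/\sqrt a\,\rceil)$ calls, one can
\begin{itemize}
\item find a marked outcome with probability at least $1/2$ if $p\ge a$, never returning an outcome of probability zero;
\item sample exactly from the outcomes conditioned on being marked, if $p=a$;
\item distinguish $p\le a/2$ from $p\ge a$ with error at most $0.05$.
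\end{itemize}

Let $\hat f(T)$ be the Fourier coefficients of $(-1)^f$. Measuring a uniform quantum example in the Hadamard basis gives the outcome $(T,1)$ with probability $\hat f(T)^2/2$. If $\hat f(T)\neq0$, then every variable of $T$ is \emph{relevant}, that is, $f$ depends on it.

\section{The Algorithm}
Here we prove Theorem~\ref{thm:uniform}(a). A set $S\subseteq[n]$ splits the cube into $2^{|S|}$ \emph{cells} according to the value of $x_S$. The tester first finds a set $S$ such that a junta is constant on all but about $2^{k/3}$ cells. There are so few exceptional cells that those with noticeable mass under $\cD$ can be checked classically. On the remaining cells, the tester compares classical examples with the uniform oracle, in the manner of~\cite{bht}.

\begin{algorithm}[ht]
\caption{FindVariables($N$)}
\label{alg:find}
\begin{enumerate}
\item Let $S\gets\emptyset$.
\item Repeat $20k$ times: run amplitude amplification with $a=N/2^k$ on the uniform example in the Hadamard basis, marking the outcomes $(T,1)$ with $T\not\subseteq S$. If one is found, let $S\gets S\cup T$.
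\item Return $S$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:find} is an amplified form of the Fourier sampling procedure of~\cite{as}.

\begin{lem}
\label{lem:find}
For $1\le N\le 2^k$, FindVariables($N$) makes $O(k\sqrt{2^k/N})$ calls and returns a set $S$ of relevant variables. If $f$ is a junta on a set $J$ of size $k$, then, with probability at least $0.9$,
\begin{equation}
\label{eqn:form}
f(x)=h(x_S)\oplus\one[x_J\in E]
\end{equation}
for some Boolean function $h$ and some $E\subseteq\bool^J$ with $|E|<N$.
\end{lem}

\begin{proof}
Only the last statement needs an argument. Let $\nu(S)=\sum_{T\not\subseteq S}\hat f(T)^2$, which does not increase as $S$ grows. An iteration that starts with $\nu(S)\ge 2N/2^k$ enlarges $S$ with probability at least $1/2$. As $|S|\le k$, the expected number of such iterations is at most $2k$. By Markov's inequality, the final $S$ has $\nu(S)<2N/2^k$ with probability at least $0.9$.

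Let $h$ be the majority value of $f$ in each cell, and let~\eqref{eqn:form} define $E$. If $p$ is the fraction of minority points in a uniformly random cell, then $\nu(S)=\bE[4p(1-p)]\ge2\bE[p]=2|E|/2^k$. Therefore $|E|<N$.
\end{proof}

\begin{algorithm}[ht]
\caption{Junta Testing with the Uniform Example Oracle}
\label{alg:main}
Let $N=\lceil2^{k/3}\rceil$, $s=\lceil400N/\eps\rceil$ and $s_0=\lceil400s/\eps\rceil$.
\begin{enumerate}
\item Let $S\gets\mbox{FindVariables}(N)$. Reject if $|S|>k$.
\item Draw $s_0$ examples from $\cD$. Let $X$ be the union of the cells that contain them.
\item Let $\cC$ be the set of all functions $X\to\bool$ of the form~\eqref{eqn:form}, with $J\supseteq S$, $|J|=k$ and $|E|<N$. Draw $\lceil2(\ln|\cC|+3)/\eps\rceil$ examples from $\cD$. Reject if no member of $\cC$ agrees with all those that fall in $X$.
\item Draw examples $x^{(1)},\dots,x^{(s)}$ from $\cD$. Mark $(x,b)$ if $x\notin X$ and some $x^{(i)}$ in the cell of $x$ has $f(x^{(i)})\ne b$. Let $Z/2^{|S|}$ be the probability that a uniform example is marked.
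\item Use amplitude estimation to distinguish $Z\le\eps s/16$ (accept) from $Z\ge\eps s/8$ (reject).
\end{enumerate}
\end{algorithm}

The tester is Algorithm~\ref{alg:main}. For its analysis, put $\rho_i=0$ if $x^{(i)}\in X$. Otherwise, let $\rho_i$ be the fraction of the cell of $x^{(i)}$ on which $f$ differs from $f(x^{(i)})$. Let $Y$ count the indices $i$ such that $x^{(i)}\notin X$ and $x^{(i)}$ shares its cell with another example of Step 4. Adding up the contributions of the cells gives
\begin{equation}
\label{eqn:Z}
\sum_i\rho_i-Y\le Z\le\sum_i\rho_i .
\end{equation}
A cell of mass $p$ under $\cD$ stays outside $X$ with probability $(1-p)^{s_0}$, and $p(1-p)^{s_0}\le1/s_0$.

\begin{lem}
\label{lem:complete}
Algorithm~\ref{alg:main} accepts a $k$-junta with probability at least $2/3$.
\end{lem}

\begin{proof}
Suppose that~\eqref{eqn:form} holds. Then Steps 1 and 3 do not reject, and $f$ is non-constant on fewer than $N$ cells. By~\eqref{eqn:Z}, $\bE[Z]\le sN/s_0\le\eps s/400$, so $Z>\eps s/16$ with probability at most $0.04$. The total error is at most $0.1+0.04+0.05$.
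\end{proof}

\begin{lem}
\label{lem:sound}
Algorithm~\ref{alg:main} rejects an $\eps$-far function with probability at least $2/3$.
\end{lem}

\begin{proof}
Fix $S$ with $|S|\le k$. Summing over the masses $p$ of the cells, we get
\[
\bE[Y]\le s^2\sum p^2(1-p)^{s_0}\le s^2/s_0\le\eps s/400 .
\]
Hence $Y>\eps s/8$ with probability at most $0.02$.

Now fix $X$ as well. If every $g\in\cC$ has $\Pr_{x\sim \cD}[x\in X,\ g(x)\ne f(x)]>\eps/2$, then Step 3 is passed with probability at most $e^{-3}<0.05$. Otherwise, take $g\in\cC$ for which this quantity is at most $\eps/2$. We argue as in~\cite[Lemma 5]{bshouty}. For each assignment $y$ to the variables outside $S$, the function equal to $g(x)$ on $X$ and to $f(x_S,y)$ outside $X$ is a $k$-junta. Since $f$ is $\eps$-far,
\[
\Pr_{x\sim\cD}[x\notin X,\ f(x)\ne f(x_S,y)]\ge\eps/2 .
\]
Averaging over $y$ gives $\bE[\rho_i]\ge\eps/2$. The $\rho_i$ are independent and lie in $[0,1]$, so by Chebyshev's inequality $\sum_i\rho_i<\eps s/4$ with probability at most $8/(\eps s)\le0.02$.

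Outside these events, either Step 3 rejects or $Z\ge\eps s/8$. The total error is at most $0.02+0.05+0.02+0.05$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(a)]
Algorithm~\ref{alg:main} is correct by Lemmas~\ref{lem:complete} and~\ref{lem:sound}. Steps 1 and 5 make $O(k2^{k/3})$ calls. Since $\log|\cC|\le s_0+k\log n+kN$, the number of classical examples is $O\bigl(k(2^{k/3}+\log n)/\eps^3\bigr)$.

If $\log n>2^{k/2}$, we instead run FindVariables(1) and reject if $|S|>k$. We then draw $\lceil2/\eps\rceil$ examples from $\cD$. For each, we get a uniformly random labelled point of the same cell with $O(2^{k/2})$ calls, and reject if the two labels differ. For a junta, $E=\emptyset$ with probability at least $0.9$, and then we accept. For an $\eps$-far function, each comparison rejects with probability at least $\eps$, because $x\mapsto f(x_S,y)$ is a $k$-junta for every $y$.
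\end{proof}

\section{Uselessness of Quantum Examples from $\cD$}
\label{sec:useless}
This section proves Theorem~\ref{thm:main}. As in~\cite[Section 4]{belovs}, we scatter $\cD$ so that its oracle can be simulated from a table of classical examples. We then analyse quantum queries to the table directly.

\paragraph{Tables of Examples.}
Let $\Omega=[M]\times\bZ_R$. A \emph{table} has an entry $(y_z,b_z)\in\bZ_R\times\bool$ for each $z\in[M]$, which we read as the point $(z,y_z)\in\Omega$ with the label $b_z$. A \emph{query} adds the $z$-th entry to a register, where $z$ may be in superposition. Inverse and controlled queries are allowed.

In the \emph{uniform table}, all entries are independent and uniform. For $\lambda\colon\Omega\to\bool$, the \emph{$\lambda$-table} has independent uniform $y_z$ and labels $b_z=\lambda(z,y_z)$. The next definition is in the style of Maurer's monotone conditions~\cite{maurer}.

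\begin{defn}
A random function $\lambda\colon\Omega\to\bool$ is \emph{$(t,\delta)$-independent} if it can be sampled jointly with a family $\cG$ of subsets of $\Omega$, which contains $\emptyset$ and is closed under taking subsets, so that
\begin{equation}
\label{eqn:indep}
\Pr\bigl[\lambda|_A=b\text{ and }A\in\cG\bigr]=(1\pm\delta)\,2^{-|A|}
\end{equation}
for all $A\subseteq\Omega$ with $|A|\le t$ and all $b\in\bool^A$.
\end{defn}

\begin{lem}
\label{lem:lifting}
Let $\lambda$ be $(t,\delta)$-independent, where $1/R\le\delta\le1$. For any quantum algorithm with $q<t$ queries, the acceptance probabilities on the $\lambda$-table and on the uniform table differ by at most $34q\sqrt\delta$.
\end{lem}

It matters that the algorithm cannot choose $y_z$. For queries to $\lambda$ itself, a random function with a hidden period~\cite{simon} would be a counterexample.

\begin{proof}
We use Zhandry's compressed oracle~\cite{z19}, in its form for product distributions~\cite{hm}. For each $z$, take a register with the basis $\{\bot\}\cup(\bZ_R\times\bool)$, and define
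\[
u=\frac1{\sqrt{2R}}\sum_{y,\beta}\ket{y,\beta},\qquad
v_z=\frac1{\sqrt R}\sum_y\ket{y,\lambda(z,y)} .
\]
Let $Q$ be the query that reads its entry from the $z$-th register, and does nothing if the register holds $\bot$. Starting all registers in $u$ simulates the uniform table.

Now change the basis of every register by $F_u$. The registers start in $\bot$, and a query becomes $F^0QF^0$, where $F^0$ applies $F_u$ to the register addressed by the algorithm. Likewise, for fixed $\lambda$, a query to the $\lambda$-table becomes $F^\lambda QF^\lambda$, where $F^\lambda$ applies $F_{v_z}$ to the addressed register $z$.

A basis state of the registers is a labelled set $(A,b)$ with $A\subseteq\Omega$ and $b\in\bool^A$. Each query increases $|A|$ by at most one. We compare the two computations through the random diagonal operator
\[
W\ket{A,b}=2^{|A|/2}\,\one\bigl[\lambda|_A=b,\ A\in\cG\bigr]\,\ket{A,b}.
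\]
It fixes the initial state, and commutes with $Q$ and with the algorithm's own operations. Below, expectations are over $(\lambda,\cG)$, and the vector $\xi$ does not depend on them. By~\eqref{eqn:indep},
\begin{equation}
\label{eqn:norm}
\bE\|W\xi\|^2=(1\pm\delta)\|\xi\|^2
\end{equation}
if $\xi$ is supported on sets of size at most $t$. We claim that
\begin{equation}
\label{eqn:step}
\bE\bigl\|(F^\lambda W-WF^0)\xi\bigr\|^2\le64\delta\|\xi\|^2
\end{equation}
if, throughout the support of $\xi$, at most $t-2$ of the non-addressed registers differ from $\bot$.

All three operators in~\eqref{eqn:step} preserve the basis state of the algorithm, including the address $z$, and the content $(A,b)$ of the non-addressed registers. So we may fix these, and regard $\xi$ as a unit vector in register $z$. Write $v=v_z$ and $w=2^{|A|/2}\,\one[\lambda|_A=b,\ A\in\cG]$.

Let $A'$ be obtained from $A$ by adding one or two points of the form $(z,y)$, and let $b'\in\bool^{A'}$ extend $b$. Since $A'\in\cG$ implies $A\in\cG$, equation~\eqref{eqn:indep} gives
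\begin{equation}
\label{eqn:extend}
\bE\bigl[w^2\,\one[\lambda|_{A'}=b',\ A'\in\cG]\bigr]=(1\pm\delta)\,2^{|A|-|A'|}.
\end{equation}
Summing over $b'$ and subtracting from $\bE[w^2]\le1+\delta$, we get
\begin{equation}
\label{eqn:boundary}
\bE\bigl[w^2\,\one[A'\notin\cG]\bigr]\le2\delta .
\end{equation}

On register $z$, we have $W=w(I-P)L$. Here $P$ projects onto the states $\ket{y,\beta}$ with $A\cup\{(z,y)\}\notin\cG$, and $L$ is given by $L\bot=\bot$ and $L\ket{y,\beta}=\sqrt2\,\one[\beta=\lambda(z,y)]\ket{y,\beta}$. As $Lu=v$ and $Lv=\sqrt2\,v$,
\[
F_vL-LF_u=(\bot-v)\,d^*,\qquad\text{where}\quad
d=\sqrt2\,v-u=\frac1{\sqrt{2R}}\sum_{y,\beta}(-1)^{\beta+\lambda(z,y)}\ket{y,\beta}.
\]
Consequently,
\begin{equation}
\label{eqn:three}
(F_vW-WF_u)\xi=w(\bot-v)\,d^*\xi-wF_vPL\xi+wPLF_u\xi .
\end{equation}
By~\eqref{eqn:boundary}, $\bE\|wPL\zeta\|^2\le4\delta$ for any fixed unit vector $\zeta$. Taking $\zeta=\xi$ and $\zeta=F_u\xi$ bounds the last two terms.

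For the first term, put $a_y=(\xi_{y,0}-\xi_{y,1})/\sqrt2$, so that $\sum_y|a_y|^2\le1$. Then
\[
\bE|w\,d^*\xi|^2=\frac1R\sum_{y,y'}a_y\overline{a_{y'}}\;\bE\bigl[w^2(-1)^{\lambda(z,y)+\lambda(z,y')}\bigr].
\]
For $y=y'$, the expectation on the right is at most $2$. For $y\ne y'$, let $A'=A\cup\{(z,y),(z,y')\}$. The event $A'\in\cG$ contributes at most $\delta$ in absolute value, because the main terms of~\eqref{eqn:extend} cancel over the four extensions $b'$. The event $A'\notin\cG$ contributes at most $2\delta$. Since $(\sum_y|a_y|)^2\le R$, we obtain $\bE|w\,d^*\xi|^2\le2/R+3\delta\le5\delta$. The root mean square norm of~\eqref{eqn:three} is therefore at most $(\sqrt{10}+4)\sqrt\delta\le8\sqrt\delta$, which proves~\eqref{eqn:step}.

Let $\xi^0$ and $\xi^\lambda$ be the states of the two computations at the same moment. Note that $\xi^0$ does not depend on $(\lambda,\cG)$, and that during a query at most $q-1\le t-2$ non-addressed registers differ from $\bot$. The norm of $\xi^\lambda-W\xi^0$ changes only at the $2q$ steps where $F^0$ and $F^\lambda$ are applied. At such a step,
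\[
F^\lambda\xi^\lambda-WF^0\xi^0=F^\lambda(\xi^\lambda-W\xi^0)+(F^\lambda W-WF^0)\xi^0 .
\]
By~\eqref{eqn:step}, the final states satisfy $\bigl(\bE\|\xi^\lambda-W\xi^0\|^2\bigr)^{1/2}\le16q\sqrt\delta$. Project onto the accepting states and apply~\eqref{eqn:norm}. For $q\ge1$, the square roots of the two acceptance probabilities differ by at most $16q\sqrt\delta+\delta\le17q\sqrt\delta$, and the lemma follows.
\end{proof}

\paragraph{From Tables to Testers.}
From now on, $\ell=\log(n/k)$ exceeds a sufficiently large constant, and $M=\lceil100(2^k+k\log n)\rceil$. An \emph{embedding} is an injection $\iota\colon\Omega\to\cube$. Given an embedding, a table defines the distribution $\cD$ that is uniform on the $M$ points $\iota(z,y_z)$. We say that $f$ \emph{fits} the table if $f(\iota(z,y_z))=b_z$ for all $z$.

\begin{clm}
\label{clm:table}
If $f$ fits the table, a call to its canonical oracle for $\cD$ can be simulated with two queries. With probability at least $0.99$, every function that fits the uniform table is $1/3$-far.
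\end{clm}

\begin{proof}
One query implements the unitary $V\colon\ket{\iota(z,y)}\ket\beta\mapsto\ket{\iota(z,y+y_z)}\ket{\beta\oplus b_z}$, extended by the identity. The oracle equals $VF_{u_0}V^{-1}$, where $u_0=M^{-1/2}\sum_z\ket{\iota(z,0)}\ket0$.

By Hoeffding's inequality, a fixed junta agrees with more than $2M/3$ of the uniform labels with probability at most $e^{-M/18}$. There are at most $n^k2^{2^k}$ juntas, so the union bound gives the second statement.
\end{proof}

For the rest of this section, let $R=\lceil(200\cdot2^k\ell)^2\rceil$. Then $\log|\Omega|=O(k+\log\ell)$, and in particular $\log|\Omega|\le k\ell$.

\begin{prp}
\label{prp:reduction}
Let $1\le t\le2^k\ell$. Suppose that $\iota$ is an embedding and $f$ is a random $k$-junta such that $f\circ\iota$ is $\bigl(t,(200t)^{-2}\bigr)$-independent. Then a tester for $\eps=1/3$ that only has the oracle for $\cD$ makes at least $t/2$ calls. This holds even if it is only required to succeed with probability $0.6$, and only on these juntas and on functions that vanish outside $\iota(\Omega)$.
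\end{prp}

\begin{proof}
Simulate the tester by Claim~\ref{clm:table}. The junta $f$ fits the $(f\circ\iota)$-table, so this table is accepted with probability at least $0.6$. The uniform table is accepted with probability at most $0.41$. With fewer than $t$ queries, Lemma~\ref{lem:lifting} bounds the difference by $34/200<0.19$.
\end{proof}

\paragraph{Juntas with High Independence.}
The remaining task is classical. Let $c=\lfloor\ell/50\rfloor$. We use a small-bias family in the sense of~\cite{nn}: a list $\Phi$ of $k2^{12c}$ functions $\Omega\to\bool$ such that
\begin{equation}
\label{eqn:bias}
\Bigl|\bE_{\varphi\in\Phi}(-1)^{\sum_{\omega\in B}\varphi(\omega)}\Bigr|\le2^{-4c}
\qquad\text{for all $B\subseteq\Omega$ with $1\le|B|\le2c$.}
\end{equation}
Such a list exists, because a random one violates~\eqref{eqn:bias} with probability at most $|\Omega|^{2c}\cdot2\exp(-k2^{4c-1})<1$. By the case $|B|=2$, the members of $\Phi$ separate the points of $\Omega$.

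A random function of a hash value gives equal labels to colliding points. We hide these equalities by adding a mask of limited independence. This idea comes from constructions of uniform hashing, such as~\cite{pp}.

\begin{lem}
\label{lem:mask}
Draw $\varphi_1,\dots,\varphi_m,\psi_1,\dots,\psi_r\in\Phi$ and $g\colon\bool^m\to\bool$ uniformly and independently. Put
\[
H(\omega)=(\varphi_1(\omega),\dots,\varphi_m(\omega)),\qquad
\lambda(\omega)=g(H(\omega))\oplus\psi_1(\omega)\oplus\dots\oplus\psi_r(\omega).
\]
Call $A\subseteq\Omega$ \emph{light} for $H$ if $|A|-|H(A)|<c$. Subsets of light sets are light, and for each fixed $A$ the following hold.
\begin{itemize}
\item[(a)] Given any $H$ for which $A$ is light, $\Pr[\lambda|_A=b]=(1\pm2^{c-4cr})\,2^{-|A|}$ for all $b$.
\item[(b)] $A$ fails to be light with probability at most $2^m\bigl(2|A|^2/(c2^m)\bigr)^c$.
\end{itemize}
\end{lem}

\begin{proof}
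Removing a point does not increase $|A|-|H(A)|$. For (a), expand
\[
2^{|A|}\Pr[\lambda|_A=b]=\sum_{B\subseteq A}\bE(-1)^{\sum_{\omega\in B}(\lambda(\omega)+b_\omega)} .
\]
The empty set contributes $1$. The average over $g$ vanishes unless $B$ meets every fibre of $H$ in an even number of points. There are $2^{|A|-|H(A)|}\le2^c$ such sets, each of size at most $2(|A|-|H(A)|)\le2c$. By~\eqref{eqn:bias}, each non-empty one contributes at most $2^{-4cr}$ in absolute value.

For (b), if $A$ is not light, there is a forest on $A$ with $c$ edges, each joining two points with equal $H$. Fix a forest with $c$ edges. Every non-empty set of its edges has between $1$ and $2c$ vertices of odd degree. So, by the same expansion and~\eqref{eqn:bias}, a random $\varphi\in\Phi$ is constant on each of the $c$ edges with probability at most $2^{-c}+2^{-4c}\le2^{1-c}$. For $H$, this probability is at most $2^{(1-c)m}$. Finally, the number of forests is at most $(|A|^2/2)^c/c!\le(2|A|^2/c)^c$.
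\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\iota(\omega)=(\varphi(\omega))_{\varphi\in\Phi}$, padded with zeros to length $n$. Take $r=\lceil k/c\rceil$ and $m=k-r$ in Lemma~\ref{lem:mask}. Then $\lambda=f\circ\iota$ for a random $k$-junta $f$. Let $\cG$ consist of the light sets, and let
\[
t=\Bigl\lfloor\tfrac12\sqrt{c\,2^{m-3k/c}}\Bigr\rfloor=\Omega\bigl(2^{k/2-2k/c}\bigr).
\]
For $|A|\le t$, the error terms in both parts of the lemma are at most $2^{-c-2k}$. Hence $\lambda$ is $(t,2^{1-c-2k})$-independent. As $t^2\le c2^k$ and $c$ is large, Proposition~\ref{prp:reduction} applies.
\end{proof}

This construction hides about $\ell$ collisions, whereas~\eqref{eqn:classical} asks for about $k\ell$. Spending more variables on the mask would shrink the range of the hash. Instead, we split $\Omega$ into $\Theta(k)$ classes, and let each variable act as the mask on at most one class and as a hash bit on all the others. The split is random, so that the tester cannot use amplitude amplification to concentrate on one class.

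\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The upper bound is that of~\cite{bhk}, since measuring a quantum example gives a classical one. For the lower bound, note that $\ell\ge(C-1)k$ and $\log\binom nk=\Theta(k\ell)$.

Let $K$ be the largest power of two with $K+\log K\le k$. Then $K>k/3$. Put $m=k-\log K-1$. Let $\Sigma$ be an $8$-wise independent family of at most $(2|\Omega|)^8$ functions $\Omega\to[K]$, obtained from polynomials of degree at most $7$ over a field of characteristic two.

The string $\iota(\omega)$ has the following coordinates for each $\sigma\in\Sigma$. There are $\log K$ \emph{address variables}, which spell $\sigma(\omega)$. For each $i\in[m+1]$ and $\varphi,\psi\in\Phi$, there is a \emph{data variable}
\[
x_{\sigma,i,\varphi,\psi}=
\begin{cases}
\psi(\omega),&\text{if $\sigma(\omega)=i$;}\\
\varphi(\omega),&\text{otherwise.}
\end{cases}
\]
This takes at most $k|\Sigma||\Phi|^2\le2^{0.48\ell+O(k+\log\ell)}\le n$ coordinates, and the rest are set to zero. The data variables with $\varphi=\psi$ make $\iota$ injective.

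Draw $\sigma\in\Sigma$, functions $\varphi_i,\psi_i\in\Phi$ for $i\in[m+1]$, and $g_1,\dots,g_K\colon\bool^m\to\bool$, all uniformly and independently. The junta $f$ reads the address $a$ from the address variables of $\sigma$, and the $m+1$ bits $d_i=x_{\sigma,i,\varphi_i,\psi_i}$. These are $k$ variables in total. It outputs $g_a\bigl((d_i)_{i\ne a}\bigr)\oplus d_a$. Thus, on the class $\sigma^{-1}(a)$, the function $\lambda=f\circ\iota$ is
\[
\lambda(\omega)=g_a(H_a(\omega))\oplus\psi_a(\omega),\qquad\text{where}\quad H_a=(\varphi_i)_{i\ne a}.
\]
Let $\cG$ consist of the sets $A$ such that $A_a=A\cap\sigma^{-1}(a)$ is light for $H_a$ for every $a\in[K]$. Put
\[
\tau=\max\Bigl\{c,\ \bigl\lfloor\tfrac12\sqrt{c2^m}\bigr\rfloor\Bigr\},\qquad
t=\lfloor K\tau/2\rfloor=\Omega\Bigl(k\ell+\sqrt{2^kk\ell}\Bigr).
\]
Then $t\le2^k\ell$. Fix $A$ with $|A|\le t$. There are three sources of error in~\eqref{eqn:indep}.

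First, $|A_a|$ is a sum of $8$-wise independent indicators, and its mean is at most $\tau/2$. Its eighth central moment is therefore $O(\tau^4)$. So some $|A_a|$ exceeds $\tau$ with probability $O(K/\tau^4)$.

Second, fix $\sigma$ for which all $|A_a|\le\tau$. If $\tau=c$, all the $A_a$ are light. Otherwise, by Lemma~\ref{lem:mask}(b), $A\notin\cG$ with probability at most $K2^{m-c}$.

Third, fix $\sigma$ and all $\varphi_i$ so that $A\in\cG$. Different classes use independent pairs $(g_a,\psi_a)$. By Lemma~\ref{lem:mask}(a) with $r=1$, every labelling of $A$ has probability $(1\pm2^{-3c})^K2^{-|A|}$.

Hence $\lambda$ is $(t,\delta)$-independent with $\delta=O(K2^{k-c}+K/\tau^4)$. Using $t\le2^k\ell$ for the first term, and $t\le K\tau$ and $\tau^2=\Omega(c2^k/K)$ for the second, we get
\[
t^2\delta=O\Bigl(\ell^22^{4k-c}+\frac{k^4}{c2^k}\Bigr).
\]
This is less than $200^{-2}$ when $C$ is large enough. Proposition~\ref{prp:reduction} completes the proof.
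\end{proof}

\section{Optimality of the Algorithm}
It remains to prove Theorem~\ref{thm:uniform}(b), where the tester has both oracles. We treat the two terms of $\Lambda$ separately. For the second term, we follow~\cite{belovs} in confining the instance to a set of small uniform measure.

\begin{lem}
\label{lem:log}
If $n\ge Ck$, a tester with both oracles makes $\Omega(\min\{\ell,2^{k/2}\})$ calls.
\end{lem}

\begin{proof}
Keep $R$, $c$ and $\Phi$ from Section~\ref{sec:useless}. Let $\iota(\omega)$ consist of $k-1$ ones, followed by the bits $x_\varphi=\varphi(\omega)$ for $\varphi\in\Phi$, followed by zeros. Let $f=x_1\wedge\dots\wedge x_{k-1}\wedge x_\varphi$ for a random $\varphi\in\Phi$. By~\eqref{eqn:bias} and the expansion in Lemma~\ref{lem:mask}(a), $f\circ\iota=\varphi$ is $(c,2^{-3c})$-independent, with $\cG$ containing all sets. So Proposition~\ref{prp:reduction} applies with $t=c$.

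All functions considered in that proposition now vanish outside a $2^{1-k}$ fraction of the cube. Suppose that the tester makes at most $2^{k/2}/250$ calls. By~\eqref{eqn:replace}, we may replace its uniform oracle with that of the zero function, and lose at most $0.05$ in success probability on these functions. The resulting tester only uses the oracle for $\cD$, so it makes at least $c/2$ calls.
\end{proof}

For the first term, we use a dense random function, and must show that the uniform oracle cannot be efficiently compared with the table. Now take $R=2^k$, and identify $\bZ_R$ with $\bool^k$. For $g\colon\bool^k\to\bool$, let $U_g$ be the canonical uniform oracle of the junta $g(x_1,\dots,x_k)$.

\begin{lem}
\label{lem:swap}
Let $g$, $g'$ and all $y_z$ be uniform and independent. An algorithm that makes $q$ table queries and calls to $U_g$ in total distinguishes the table $(y_z,g(y_z))$ from the table $(y_z,g'(y_z))$ with advantage $O(\sqrt{q^3/R})$.
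\end{lem}

\begin{proof}
Keep $g$ and $g'$ in $2R$ qubits, initially in uniform superposition. Compress the registers $y_z$ as in Lemma~\ref{lem:lifting}, with $u$ now the uniform superposition over $\bZ_R$. Queries to the two tables become $F^0Q_gF^0$ and $F^0Q_{g'}F^0$, where the subscript says which function supplies the label.

Let $G$ be the unitary that swaps the qubits $g(y)$ and $g'(y)$ for every $y$ that occurs in some table register. It fixes the initial state, commutes with the algorithm's own operations, and satisfies $Q_gG=GQ_{g'}$. It is enough to show that the commutators of $G$ with $U_g$ and with $F^0$ have norm $O(\sqrt{q/R})$ on the states of the second computation. Indeed, adding up the $O(q)$ errors then shows that $G$ maps the final state of the second computation to within $O(\sqrt{q^3/R})$ of the final state of the first.

At most $q$ table registers differ from $\bot$. So $G$ changes at most $q$ values of $g$, and this changes $U_g$ by at most $4\sqrt{q/R}$.

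For $F^0$, view the qubits of $g$ and $g'$ in the Hadamard basis, where $G$ acts by the same swaps. The amplitudes of the state have degree at most $2q$ in the values of $g$ and $g'$. Hence the state is supported on pairs of strings of total weight at most $2q$. Let $\Delta$ be the set of positions where the two strings differ. Both $G$ and $F^0$ preserve $\Delta$, the basis state of the algorithm, and the non-addressed table registers, so we fix these.

Let $G'$ be the product of the swaps due to the non-addressed registers. It commutes with $F^0$. Let $P$ project onto the states in which the addressed register holds an element of $\Delta$. A swap outside $\Delta$ does nothing, so $G-G'=P(G-G')P$. Therefore
\[
\|F^0G-GF^0\|\le2\,\|G-G'\|\,\|(F_u-I)P\|\le4\sqrt2\,\|Pu\|\le8\sqrt{q/R}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(b)]
As $\log n=\ell+\log k$, Lemma~\ref{lem:log} leaves us to prove the bound $\Omega(2^{k/3})$. We use two theorems of Zhandry. In each, the advantage of any $q$-query distinguisher is $O(q^3/R)$.
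\begin{itemize}
\item A table with independent uniform entries is indistinguishable from the table $z\mapsto e_{h(z)}$, where $e_1,\dots,e_R$ are independent uniform entries and $h\colon[M]\to[R]$ is a uniformly random function~\cite{z12}.
\item A random function between two sets of size $R$ is indistinguishable from a random bijection~\cite{z15}.
\end{itemize}
Apply the first to the uniform table, write $e_i=(\pi(i),\beta_i)$, and apply the second to $\pi$. For a random bijection $\pi$, the resulting table is distributed as $(y_z,g'(y_z))$. Access to $U_g$ does not affect this, since $g$ is independent of these tables. Together with Lemma~\ref{lem:swap}, this shows that an algorithm with access to $U_g$ distinguishes the table $(y_z,g(y_z))$ from the uniform table with advantage $O(\sqrt{q^3/R}+q^3/R)$.

Let $\iota(z,y)$ consist of $y$, followed by the binary encoding of $z$, followed by zeros. Take a tester with at most $2^{k/3}$ calls. Give it $U_g$ as the uniform oracle, and simulate its oracle for $\cD$ by Claim~\ref{clm:table}.

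The junta $g(x_1,\dots,x_k)$ fits the table $(y_z,g(y_z))$, so this table is accepted with probability at least $2/3$. For the uniform table, change the junta on the support of $\cD$ so that it fits. The new function is $1/3$-far with probability at least $0.99$. It differs from the junta in at most $M$ points. By~\eqref{eqn:replace}, using $U_g$ in place of its own uniform oracle changes the acceptance probability by at most $8\cdot2^{k/3}\sqrt{M/2^n}\le0.01$, as $n\ge Ck$.

The tester thus distinguishes the two tables with advantage at least $0.3$, and so it makes $\Omega(R^{1/3})=\Omega(2^{k/3})$ calls.
\end{proof}

\section{Discussion}
For constant $\eps$, the exponents are now known whenever $n/k\to\infty$ and $\log n=2^{o(k)}$. Testing from examples drawn from $\cD$ costs $2^{(1/2+o(1))k}$, and adding the uniform example oracle brings this down to $2^{(1/3+o(1))k}$. In both cases, the exponent is the same for classical and for quantum access to $\cD$.

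Some gaps remain. The bounds in Theorem~\ref{thm:uniform} differ by a factor of $k$, and Theorem~\ref{thm:main} is tight up to a constant only for $n\ge2^{Ck}$. Some assumption on $n$ is needed there: for $n=k+o(k)$, one can test each of the $2^{o(k)}$ candidate sets separately, at a total cost of $2^{(1/3+o(1))k}$. We do not know how the exponent moves from $1/3$ to $1/2$ as a function of a constant ratio $n/k$.

We have not determined the dependence on $\eps$. The classical complexity grows as $1/\eps$~\cite{bhk}, and our results leave open how much of this factor amplitude amplification can save.

\begin{thebibliography}{99}

\bibitem{aw} S.~Arunachalam and R.~de~Wolf. Optimal quantum sample complexity of learning algorithms. \emph{Journal of Machine Learning Research}, 19:1--36, 2018.

\bibitem{as} A.~At{\i}c{\i} and R.~A.~Servedio. Quantum algorithms for learning and testing juntas. \emph{Quantum Information Processing}, 6(5):323--348, 2007.

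\bibitem{belovs} A.~Belovs. Quantum algorithm for distribution-free junta testing. arXiv:1903.08462, 2019.

\bibitem{bhk} L.~Beretta, N.~Harms, and C.~Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.

\bibitem{bfh} E.~Blais, R.~Ferreira~Pinto~Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. In \emph{Proc.\ of 53rd ACM STOC}, 2021. arXiv:2012.03923.

\bibitem{bhmt} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem{bht} G.~Brassard, P.~H{\o}yer, and A.~Tapp. Quantum algorithm for the collision problem. arXiv:quant-ph/9705002, 1997.

\bibitem{bhh} S.~Bravyi, A.~W.~Harrow, and A.~Hassidim. Quantum algorithms for testing properties of distributions. \emph{IEEE Transactions on Information Theory}, 57(6):3971--3981, 2011.

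\bibitem{bshouty} N.~H.~Bshouty. Almost optimal distribution-free junta testing. arXiv:1901.00717, 2019.

\bibitem{bj} N.~H.~Bshouty and J.~C.~Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM Journal on Computing}, 28(3):1136--1153, 1998.

\bibitem{chailloux} A.~Chailloux. A note on the quantum query complexity of permutation symmetric functions. In \emph{Proc.\ of 10th ITCS}, 2019. arXiv:1810.01790.

\bibitem{hm} Y.~Hamoudi and F.~Magniez. Quantum time-space tradeoff for finding multiple collision pairs. In \emph{Proc.\ of 16th TQC}, 2021.

\bibitem{iym} N.~Isogai, S.~Yoshida, and M.~Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403, 2026.

\bibitem{kmss} C.~Kayal, F.~Magniez, S.~Sen, and D.~Szab\'o. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.

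\bibitem{liu} Z.~Liu, X.~Chen, R.~A.~Servedio, Y.~Sheng, and J.~Xie. Distribution-free junta testing. In \emph{Proc.\ of 50th ACM STOC}, 2018. arXiv:1802.04859.

\bibitem{maurer} U.~Maurer. Indistinguishability of random systems. In \emph{Proc.\ of EUROCRYPT}, 2002.

\bibitem{nn} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing}, 22(4):838--856, 1993.

\bibitem{pp} A.~Pagh and R.~Pagh. Uniform hashing in constant time and optimal space. \emph{SIAM Journal on Computing}, 38(1):85--96, 2008.

\bibitem{ssg} W.~Salmon, S.~Strelchuk, and T.~Gur. Provable advantage in quantum PAC learning. arXiv:2309.10887, 2023.

\bibitem{simon} D.~R.~Simon. On the power of quantum computation. \emph{SIAM Journal on Computing}, 26(5):1474--1483, 1997.

\bibitem{wz} Q.~Wang and Z.~Zhang. Quantum lower bounds by sample-to-query lifting. arXiv:2308.01794, 2023.

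\bibitem{z12} M.~Zhandry. How to construct quantum random functions. In \emph{Proc.\ of 53rd IEEE FOCS}, 2012.

\bibitem{z15} M.~Zhandry. A note on the quantum collision and set equality problems. \emph{Quantum Information and Computation}, 15(7--8):557--567, 2015.

\bibitem{z19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{Proc.\ of CRYPTO}, 2019.

\end{thebibliography}

\end{document}
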